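# The kurtosis coefficient of polynomials and the linear discriminant function

Claude

*Autonomous unpublished manuscript*

## Abstract

This note studies the polynomials of degree at most $n$ that have the smallest kurtosis coefficient under a mixture of normal populations with a common covariance matrix. For a fixed mixture, the smallest kurtosis is $1+(c_0L+o(1))\sqrt{2/n}$, where $c_0$ is a universal constant and $L$ is the least weighted perimeter of a set of probability one half. For two distinct populations with any positive probabilities, the standardized minimizers converge, up to sign, to the sign of Fisher's linear discriminant function centred at its median. If the two populations are equiprobable and at Mahalanobis distance at least 7, the convergence is uniform in the dimension. If they are equiprobable and $n$ is at most a small absolute multiple of the squared distance, the minimizer is exactly a polynomial in the discriminant function. All results concern population moments.

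*Keywords:* Classification; Isoperimetry; Kurtosis coefficient

## 1. Introduction

For two normal populations $N(\mu_i,V)$, $i=1,2$, the best classification rules depend on an observation $x$ only through the linear discriminant function $(\mu_1-\mu_2)^\top V^{-1}x$ of Fisher (1936). Peña and Prieto (2000) showed that for equiprobable populations this function can be found without labels, since it is the linear function with the smallest kurtosis coefficient.

With probabilities $\alpha_1,\alpha_2$ the property holds when $\alpha_1\alpha_2>1/6$, while for $\alpha_1\alpha_2=1/6$ every projection has kurtosis 3 (Peña and Prieto, 2001). Later work removed this exception by using skewness as well (Loperfido, 2013; Radojičić et al., 2021), and treated several populations (Tyler et al., 2009; Becquart et al., 2024) and matrix data (Radojičić et al., 2025). In all of it the function sought is linear by assumption.

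We ask whether the kurtosis still selects Fisher's function when it is minimized over polynomials. There is reason to doubt it. Any set of probability one half defines a two-valued function of kurtosis 1, the least possible value, and polynomials approximate all such functions.

We show that the minimizers nevertheless make a definite choice. As the degree grows, they cut the distribution in half along a surface of least weighted area, and their kurtosis measures that area (Theorem 1). This gives a geometric form to the reading of kurtosis as lack of bimodality (Darlington, 1970). For two populations the surface is a level set of Fisher's function, whatever the probabilities, including $\alpha_1\alpha_2\le1/6$ (Theorem 2). Linearity is thus a consequence of minimizing the kurtosis. For well separated equiprobable populations the convergence is uniform in the number of variables (Theorem 3), and in low degrees the dependence on Fisher's function is exact (Theorem 4).

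The proof of Theorem 1 follows the scheme used for phase transitions (Modica, 1987; for Gaussian measures, Goldman and Novaga, 2012). There the perimeter comes from a gradient penalty. The kurtosis contains no such term, and here the perimeter comes from the degree and the tails of the distribution. Weighted perimeter also arises as a limit of graph cuts (Narayanan et al., 2006). Lemmas 4 and 5 are auxiliary, and their sources are given where they appear.

## 2. The model

Let $x\in\mathbb R^d$ have law $P=\sum_{i=1}^p\alpha_iN(\mu_i,V)$, with $\alpha_i>0$ and $V$ nonsingular. The problem is affine invariant, so we take $V=I$. We write $\rho$ for the density of $P$, and $\varphi,\Phi$ for the standard normal density and distribution function.

Let $\mathcal P_n$ be the real polynomials of degree at most $n$, and let $\kappa_n$ be the least kurtosis coefficient $E(f-Ef)^4/(\operatorname{Var}f)^2$ of a nonconstant $f\in\mathcal P_n$. If $f$ is centred and has kurtosis $\kappa$, then $\min_sE(1-s^2f^2)^2=1-1/\kappa$. Up to location and scale, the polynomials of least kurtosis are therefore the solutions of

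$$
e_n=\min\{J(f): f\in\mathcal P_n,\ Ef=0\},\qquad J(f)=E(1-f^2)^2. \tag{1}
$$

Here $J$ is the constant modulus criterion of Godard (1980). We denote any solution by $f_n$. Then $e_n=1-1/\kappa_n$ and $Ef_n^2=1/\kappa_n$. With $\operatorname{sgn}0=1$, we have

$$
|f-\operatorname{sgn}f|^j\le(1-f^2)^2,\qquad j=2,4. \tag{2}
$$

Put $\omega_n=\sqrt{n/2}$. Let $\mathcal G$ be the class of entire functions of exponential type at most 1 that are real and bounded on $\mathbb R$ and satisfy $g(\pm\infty)=\pm1$. Define

$$
W(g)=\int_{\mathbb R}(1-g^2)^2dt,\qquad c_0=\inf_{g\in\mathcal G}W(g).
$$

Then $\pi/2\le c_0\le11$. For the lower bound, $1-g^2$ has type at most 2 and equals 1 somewhere, so Fourier inversion and the Cauchy–Schwarz inequality give $1\le(2/\pi)W(g)$. For the upper bound, $g(t)=(2/\pi)\int_0^t(1-\cos s)s^{-2}ds$ satisfies $0\le 1-g^2\le\min\{1,8/(\pi|t|)\}$, so $W(g)\le32/\pi$.

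For a set $A$ of locally finite perimeter, with reduced boundary $\partial^*A$ and inner normal $\nu$, put

$$
\operatorname{Per}(A)=\int_{\partial^*A}\rho\,d\mathcal H^{d-1},\qquad L=\inf\{\operatorname{Per}(A):P(A)=\tfrac12\}.
$$

A set attaining $L$ is a *minimal bisection*. We write $\chi_A=2\cdot1_A-1$. Two standard facts will be used.

*Slicing* (Ambrosio et al., 2000, Section 3.11). For a unit vector $v$ and $y\perp v$, let $S_y$ be the set of essential jumps of $t\mapsto1_A(y+tv)$. If, for every $v$, the number of jumps lying in any given ball is integrable in $y$, then $A$ has locally finite perimeter. In that case, for Borel $\psi\ge0$,

$$
\int_{v^\perp}\sum_{t\in S_y}\psi(y+tv)\,dy=\int_{\partial^*A}\psi\,|\nu\cdot v|\,d\mathcal H^{d-1}. \tag{3}
$$

*Approximation* (Maggi, 2012, Theorem 13.8). A bounded set of finite perimeter is the $L^1$ limit of uniformly bounded smooth open sets whose perimeter measures converge weakly to its own.

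## 3. A property of the polynomials of least kurtosis

The first two lemmas concern one variable, and their norms refer to Lebesgue measure.

**Lemma 1.** *Fix $\beta>0$. For $q\in\mathcal P_n$ put $u=qe^{-\beta t^2}$ and $H=(1-q^2)e^{-2\beta t^2}$.*

*(a) If the points $t_j$ are at mutual distances at least $1/\omega_n$, then $\sum_jH(t_j)^2\le C_\beta\,\omega_n\|H\|_2^2$.*

*(b) Fix $\lambda>\sqrt{8\beta}$, and let $b$ be obtained by restricting the Fourier transform of $u$ to $[-\lambda\omega_n,\lambda\omega_n]$. Then $\|u-b\|_\infty\le o(1)\|u\|_2$ as $n\to\infty$, uniformly in $q$.*

**Proof.** The function $u$ is a combination of the orthonormal Hermite functions $\psi_0,\dots,\psi_n$ associated with $e^{-\beta t^2}$. They satisfy $\psi_j'=\sqrt\beta(\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1})$. Hence

$$
\|u^{(k)}\|_2\le\big(2\sqrt{\beta(n+k)}\big)^k\|u\|_2. \tag{4}
$$

With $2n,2\beta$ in place of $n,\beta$, this gives $\|H'\|_2\le C_\beta\omega_n\|H\|_2$. For $I_j=[t_j,t_j+1/\omega_n]$ we have $H(t_j)^2\le\omega_n\int_{I_j}H^2+2\int_{I_j}|HH'|$. Summing proves (a).

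For (b), put $R=\lambda\omega_n$ and $k=\lceil\sqrt n\rceil$. By the Cauchy–Schwarz inequality and (4),

$$
\|u-b\|_\infty\le\frac1{2\pi}\int_{|\xi|>R}|\hat u|\le R^{1/2}\Big(\frac{2\sqrt{\beta(n+k)}}R\Big)^k\|u\|_2 .
$$

The ratio in parentheses tends to $\sqrt{8\beta}/\lambda<1$. $\square$

**Lemma 2.** *Let $h$ be continuous, with $\inf_th(t)e^{4\beta t^2}>0$ for every $\beta>1/8$. Suppose that $q_n\in\mathcal P_n$ and that $\omega_n\int(1-q_n^2)^2h\to\ell<\infty$ along a subsequence. Then a further subsequence converges almost everywhere to a function $\chi$ with values $\pm1$ and a locally finite set $S$ of jumps, and*

$$
\ell\ge c_0\sum_{\tau\in S}h(\tau).
$$

**Proof.** We pass to subsequences without relabelling. Fix $T$. By Lemma 1(a), a maximal $1/\omega_n$-separated set of zeros of $q_n$ in $[-T,T]$ has a bounded number of points $t_{n,j}$. We may assume that their number is constant, that $t_{n,j}\to\tau_j$, and that each $\omega_n(t_{n,i}-t_{n,j})$ converges in $[-\infty,\infty]$.

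Every zero in $[-T,T]$ is within $1/\omega_n$ of some $t_{n,j}$, and $|q_n|\to1$ locally in measure. So a subsequence converges almost everywhere on $[-T,T]$ to a function with values $\pm1$ that can jump only at the $\tau_j$. A diagonal argument gives $\chi$.

Let $\tau\in(-T,T)$ be a jump. Choose a small interval $[s_1,s_2]$ around it that contains no other $\tau_j$ and has $q_n(s_1)q_n(s_2)\to-1$. For large $n$ it contains an odd number of zeros, counted with multiplicity. Group the points $t_{n,j}$ tending to $\tau$ into classes at mutual distance $O(1/\omega_n)$, and assign each zero to the nearest class. We may assume that one fixed class receives an odd number of zeros.

Let $t_n$ be a point of that class and put $g_n(r)=q_n(t_n+r/\omega_n)$. There are $K$ and, along a subsequence, a sign $\epsilon$ such that for every $K'>K$ and all large $n$,

$$
\epsilon g_n>0\ \text{ on }[K,K'],\qquad \epsilon g_n<0\ \text{ on }[-K',-K]. \tag{5}
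$$

Fix $\lambda>1$ and $1/8<\beta_0<\beta<\lambda^2/8$, and let $u_n,H_n,b_n$ be as in Lemma 1. The integrals $\int q_n^4e^{-4\beta_0t^2}$ are bounded, so $\|u_n\|_2$ is bounded by the Cauchy–Schwarz inequality. Also $u_n^2\le1+|H_n|$, which is uniformly bounded by Lemma 1(a). By Lemma 1(b), $\|u_n-b_n\|_\infty\to0$.

The functions $b_n(t_n+\zeta/\omega_n)$ are thus entire and bounded by $Ce^{\lambda|\operatorname{Im}\zeta|}$. By Montel's theorem, a subsequence of $g_n$ converges locally uniformly on $\mathbb R$ to a bounded function $g$ of exponential type at most $\lambda$. Fatou's lemma gives

$$
\liminf\ \omega_n\int_{s_1}^{s_2}(1-q_n^2)^2h\ \ge\ h(\tau)W(g).
$$

Since $W(g)<\infty$ and $g$ is uniformly continuous, $g^2\to1$ at infinity. By (5), $\epsilon g(\cdot/\lambda)\in\mathcal G$, so $W(g)\ge c_0/\lambda$. Add these bounds over any finite set of jumps, using disjoint intervals, and let $\lambda\downarrow1$. $\square$

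**Lemma 3.** *For a fixed mixture, $\limsup\omega_ne_n\le c_0L$.*

**Proof.** First let $A$ be bounded, open and smooth, with $P(A)=1/2$. Let $D$ be the signed distance to $\partial A$, positive in $A$. Fix $\lambda>1$ and $g\in\mathcal G$ with $W(g)<\infty$. Let $g_T$ equal $g$ on $[-T,T]$ and $\operatorname{sgn}$ elsewhere. Take a real radial Schwartz function $K$ whose Fourier transform is 1 near the closed unit ball and 0 outside the ball of radius $\lambda$. Let $k$ be its one-dimensional marginal, and define

$$
F_R(x)=\int g_T\big(RD(x-y/R)\big)K(y)\,dy .
$$

For $x_0\in\partial A$ we have $F_R(x_0+t\nu/R)\to(g_T*k)(t)$ as $R\to\infty$. Since $D$ is 1-Lipschitz, $|F_R-\chi_A|\le C(1+R|D|)^{-2}$. Dominated convergence in tubular coordinates gives

$$
R\,J(F_R)\to W(g_T*k)\operatorname{Per}(A),\qquad EF_R=O(1/R). \tag{6}
$$

The Fourier transform of $F_R+1$ is bounded uniformly in $R\ge1$ and vanishes for $|\xi|>\lambda R$.

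We now replace $F_R$ by a polynomial. Put $R=\omega_n/\lambda^3$ and $s^2=2\lambda^2$. For $0<|\xi|\le\lambda R$, set $m=s^2|\xi|^2\le n/\lambda^2$. The generating function of the Hermite polynomials gives

$$
e^{i\xi\cdot x}=e^{-m/2}\sum_{j\ge0}\frac{(i\sqrt m)^j}{j!}\,He_j\Big(\frac{\xi\cdot x}{s|\xi|}\Big).
$$

We have $|He_j(t)|\le\sqrt{j!}\,e^{t^2/4}$ (Indritz, 1961). For $j>n$ we also have $e^{-m}m^j/j!\le e^{-m}(em/j)^j\le e^{-2cj}$, where $c>0$ depends only on $\lambda$. The terms with $j>n$ therefore sum to at most $Ce^{-cn}e^{|x|^2/(8\lambda^2)}$ in absolute value, and the last factor belongs to $L^4(P)$.

Insert the truncated series in the Fourier inversion formula for $F_R+1$, take real parts and subtract 1. The result is an element of $\mathcal P_n$ within $O(R^de^{-cn})$ of $F_R$ in $L^4(P)$. Centring it gives a polynomial $f$ admissible in (1), with $\|f^2-F_R^2\|_{L^2(P)}=O(1/R)=o(R^{-1/2})$. By (6),

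$$
\limsup\omega_ne_n\le\lambda^3W(g_T*k)\operatorname{Per}(A).
$$

Now $g*k=g$, and $g_T-g$ is uniformly bounded and tends to 0 in $L^2(\mathbb R)$. So $W(g_T*k)\to W(g)$ as $T\to\infty$. Letting $\lambda\downarrow1$ and optimizing $g$ gives the bound $c_0\operatorname{Per}(A)$.

It remains to see that bounded smooth bisections approach $L$. Let $A$ be any bisection with $\operatorname{Per}(A)<\infty$. The weighted perimeter of a large ball is small, so by truncation and approximation there are bounded smooth sets $A_j\to A$ in $L^1(P)$ with $\limsup\operatorname{Per}(A_j)\le\operatorname{Per}(A)$.

As $1_A$ is not constant, some smooth compactly supported field $X$ has $\int_A\operatorname{div}(\rho X)\ne0$. Let $\Psi_t$ be its flow. For small $t_0$, the numbers $P(\Psi_{\pm t_0}A)$ lie on opposite sides of $1/2$, and the same holds for $A_j$ when $j$ is large. Hence some $\Psi_tA_j$ with $|t|\le t_0$ is a bisection, and its perimeter is at most $(1+O(t_0))\operatorname{Per}(A_j)$. $\square$

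**Theorem 1.** *For a fixed mixture of $p$ normal populations with a common nonsingular covariance matrix,*

$$
\kappa_n=1+\big(c_0L+o(1)\big)\sqrt{2/n}.
$$

*Every subsequence of $f_n$ has a further subsequence that converges in $L^4(P)$ to $\chi_A$, for some minimal bisection $A$.*

**Proof.** By Lemma 3, $\omega_ne_n$ is bounded. Consider any subsequence along which it has a limit $\ell$. Then $\ell\le c_0L$.

Fix $T$ and a unit vector $v$. For $y\perp v$ with $|y|\le T$, put $M_n(y)=\omega_n\int[(1-f_n^2)^2\rho](y+tv)\,dt$. By Lemma 1(a) with $\beta=1$, the zeros of $f_n(y+tv)$ with $|t|\le T+1$ are covered by at most $CM_n(y)$ intervals of length $2/\omega_n$. Integrating over $y$ gives

$$
\int_{|x|\le T}|\operatorname{sgn}f_n(x+sv)-\operatorname{sgn}f_n(x)|\,dx\le C(|s|+1/\omega_n),\qquad|s|\le1 .
$$

By the Kolmogorov–Riesz theorem, $\operatorname{sgn}f_n$ is relatively compact in $L^1_{\rm loc}$. By (2), a subsequence of $f_n$ converges to some $\chi_A$, in $L^4(P)$ and almost everywhere. As $Ef_n=0$, we have $P(A)=1/2$.

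We may assume that the measures $\omega_n(1-f_n^2)^2\rho\,dx$ converge vaguely to a measure $\Gamma$, of mass at most $\ell$. Let $\psi\ge0$ be continuous with compact support, and let $\eta>0$. Apply Lemma 2, with $h=(\psi+\eta)\rho$, on almost every line parallel to $v$. Fatou's lemma gives

$$
\int\psi\,d\Gamma+\eta\ell\ \ge\ c_0\int_{v^\perp}\sum_{t\in S_y}(\psi\rho)(y+tv)\,dy .
$$

Thus $A$ has locally finite perimeter. Letting $\eta\downarrow0$ and using (3), we find that the density of $\Gamma$ with respect to $\rho\,\mathcal H^{d-1}$ on $\partial^*A$ is at least $c_0|\nu\cdot v|$. Taking the supremum over a countable dense set of directions gives $\ell\ge c_0\operatorname{Per}(A)\ge c_0L$.

Hence $\ell=c_0L$ and $A$ is minimal. The formula follows from $\kappa_n=1/(1-e_n)$. $\square$

The limit need not be a half-space. Take means $-\mu,0,\mu$ with probabilities $\frac14,\frac12,\frac14$. Every bisecting hyperplane passes through the origin and has weighted area at least $\varphi(0)/2$. The symmetric bisecting slab perpendicular to $\mu$ has a perimeter that tends to 0 as $|\mu|\to\infty$.

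Normality has so far entered only through the tails.

**Corollary 1.** *Theorem 1 holds for every smooth positive density with $\log\rho(x)\sim-|x|^2/2$ as $|x|\to\infty$.*

**Proof.** Apart from smoothness, the proofs used only that $\rho(x)e^{b|x|^2}$ is bounded above for $b<1/2$ and bounded away from zero for $b>1/2$. $\square$

## 4. The case of two populations

Let $p=2$, $\delta=(\mu_1-\mu_2)^\top V^{-1}(\mu_1-\mu_2)>0$ and $a=\sqrt\delta/2$. Choose coordinates $x=(z,w)$ in which the means are $(\pm a,0)$. Then $z$ is the linear discriminant function, up to location and scale. Its density is $\rho_1(z)=\alpha_1\varphi(z-a)+\alpha_2\varphi(z+a)$, and $w$ is standard normal and independent of $z$. Let $z_0$ be the median of $z$, and let $P_1,P_2$ be the laws of the populations.

Isoperimetry for two normal components was studied by Berry et al. (2016). The next proof combines tools that Liehr (2026) applies to Cheeger's problem for this mixture, and we claim no priority for it.

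**Lemma 4.** *Up to null sets, the only minimal bisections are $A_0=\{z>z_0\}$ and its complement. In particular, $L=\rho_1(z_0)$.*

**Proof.** Let $P(A)=1/2$ and $u_i=P_i(A)$. The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) says that a set of normal probability $u$ has normal perimeter at least $I(u)=\varphi(\Phi^{-1}(u))$. Hence

$$
\operatorname{Per}(A)\ge\alpha_1I(u_1)+\alpha_2I(u_2).
$$

The ratio $dP_1/dP$ increases strictly with $z$. By the Neyman–Pearson lemma, $P_1(A_0^c)\le u_1\le P_1(A_0)$, with equality only for these two sets. Since $\alpha_1u_1+\alpha_2u_2=1/2$, the point $(u_1,u_2)$ lies on the segment whose ends correspond to $A_0^c$ and $A_0$. The lower bound above is strictly concave on this segment. At both ends it equals $\rho_1(z_0)=\operatorname{Per}(A_0)$. $\square$

**Theorem 2.** *For two fixed normal populations with different means, a common covariance matrix and any positive probabilities, there are signs $\epsilon_n$ such that*

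$$
\epsilon_nf_n\to\operatorname{sgn}(z-z_0)\ \text{ in }L^4(P),\qquad \kappa_n=1+\big(c_0\rho_1(z_0)+o(1)\big)\sqrt{2/n}.
$$

*In particular, $\epsilon_n\operatorname{Cov}(x)^{-1}\operatorname{Cov}(x,f_n)$ converges to a nonzero multiple of $V^{-1}(\mu_1-\mu_2)$.*

**Proof.** Combine Theorem 1 and Lemma 4. In our coordinates $\operatorname{Cov}(x)$ is diagonal, and $\operatorname{sgn}(z-z_0)$ is correlated with $z$ but not with $w$. The last statement follows by affine equivariance. $\square$

These arguments fix the dimension, and additional variables give a polynomial more freedom to reduce its kurtosis. We control them with the Gaussian tail bound of Kindler et al. (2018), repeating their argument to obtain a constant.

**Lemma 5.** *If $y$ is a normal vector of any dimension and $f\in\mathcal P_n$, the less probable value of $\operatorname{sgn}f(y)$ has probability at most $6\sqrt n\,E(1-f(y)^2)^2$.*

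**Proof.** Take $y$ standard, with an independent copy $\tilde y$. Let $\chi=\operatorname{sgn}f$, and let $v_j$ be the squared norm of its Hermite component of degree $j$. The function

$$
s(\theta)=2\Pr\{\chi(y)\ne\chi(y\cos\theta+\tilde y\sin\theta)\}=\sum_jv_j(1-\cos^j\theta)
$$

is subadditive, by rotation invariance.

Put $m=\lceil3\sqrt n\rceil\le4\sqrt n$ and $\theta=\pi/(2m)$. For $j\le n$ we have $\cos^j\theta\ge1-\pi^2/72>0.86$. Since $0\le\cos2\theta\le\cos^4\theta$, it follows that $1-\cos^j2\theta\ge3(1-\cos^j\theta)$. Hence $2s(\theta)\ge s(2\theta)\ge3s(\theta)-3\sum_{j>n}v_j$. By (2),

$$
E(1-f^2)^2\ge\sum_{j>n}v_j\ge\frac{s(\theta)}3\ge\frac{s(\pi/2)}{3m}\ge\frac{\operatorname{Var}\chi}{12\sqrt n}.
$$

Finally, $\operatorname{Var}\chi$ is at least twice the probability in question. $\square$

**Theorem 3.** *Let $\alpha_1=\alpha_2=1/2$ and fix $\delta\ge49$. As $n\to\infty$, uniformly in the dimension $d$ and in the choice of $f_n$,*

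$$
\min_{\epsilon=\pm1}E(\epsilon f_n-\operatorname{sgn}z)^4\to0,\qquad \kappa_n=1+\big(c_0+o(1)\big)\frac{e^{-\delta/8}}{\sqrt{\pi n}} .
$$

**Proof.** Let the dimension depend on $n$ arbitrarily, and put $\ell_0=c_0\varphi(a)$. Polynomials in $z$ alone are admissible in (1), so Theorem 2 with $d=1$ gives $\limsup\omega_ne_n\le\ell_0$. Define

$$
h(z)=\tfrac12\rho_1(z)+\tfrac12\varphi(a)(1-z^2)_+ .
$$

As $a\ge7/2$, the ratio $\rho_1(z)/\varphi(a)=e^{-z^2/2}\cosh az$ exceeds $1+z^2$ for $0<|z|\le1$. For $1\le|z|\le a+2$ it is at least $e^{a-1/2}/2>2$. Hence $h(0)=\varphi(a)$, $h>\varphi(a)$ for $0<|z|\le a+2$, and $h<\rho_1$ for $z\ne0$.

Let $\sigma_n(z)$ be a most probable value of $\operatorname{sgn}f_n(z,w)$ given $z$. For univariate $q\in\mathcal P_n$, put

$$
\Lambda_n(q)=\omega_n\int(1-q^2)^2h+\frac19\int_{\{\operatorname{sgn}q\ne\sigma_n\}}(\rho_1-h).
$$

In $J(f_n)$, split the weight as $\rho_1=h+(\rho_1-h)$, and apply Lemma 5 to the second part for each fixed $z$. Since $6\sqrt2<9$, we obtain

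$$
E_w\Lambda_n\big(f_n(\cdot,w)\big)\le\omega_ne_n\le\ell_0+o(1). \tag{7}
$$

Moreover $\rho_1=2(\rho_1-h)+\varphi(a)(1-z^2)_+$, so

$$
P\{\operatorname{sgn}q\ne\sigma_n\}\le18\Lambda_n(q)+2\varphi(a). \tag{8}
$$

Note that $18\ell_0+2\varphi(a)\le200\varphi(7/2)<1/5$. By (7) and (8), $P\{\operatorname{sgn}f_n\ne\sigma_n\}<1/5$ for large $n$. By (2) and $Ef_n=0$, we also have $P\{\operatorname{sgn}f_n=1\}\to1/2$.

Call a sequence $q_n$, possibly defined only along a subsequence, *efficient* if $\limsup\Lambda_n(q_n)\le\ell_0$. For such a sequence (8) gives $P\{\operatorname{sgn}q_n\ne\sigma_n\}<1/5$ eventually. So any limit $\chi$ supplied by Lemma 2 takes each value with probability at least $1/10$. As $P\{|z|\ge a+2\}<1/20$, it has a jump with $|z|<a+2$.

By Lemma 2 and the properties of $h$, the first term of $\Lambda_n(q_n)$ has limit at least $\ell_0$ along the corresponding subsequence. Equality requires that the only jump be at 0. Efficiency forces equality, and forces the second term to tend to 0. Therefore every efficient sequence satisfies

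$$
\Lambda_n(q_n)\to\ell_0,\qquad P\{\operatorname{sgn}q_n\ne\sigma_n\}\to0,\qquad\min_{\epsilon=\pm1} P\{\epsilon\sigma_n\ne\operatorname{sgn}z\}\to0. \tag{9}
$$

An efficient sequence exists by (7). So the last limit in (9) holds, and $\inf_q\Lambda_n(q)\to\ell_0$. Returning to (7), we find that $\omega_ne_n\to\ell_0$ and that $\Lambda_n(f_n(\cdot,w))\to\ell_0$ in probability.

The middle limit in (9) holds for all efficient sequences. Hence for each $\eta>0$ there is $\eta'>0$ such that, for large $n$, $\Lambda_n(q)\le\ell_0+\eta'$ implies $P\{\operatorname{sgn}q\ne\sigma_n\}\le\eta$. It follows that $P\{\operatorname{sgn}f_n\ne\sigma_n\}\to0$, and (2) completes the proof. $\square$

When the degree is small compared with $\delta$, no limit is needed.

**Theorem 4.** *There is an absolute constant $C$ with the following property. If $\alpha_1=\alpha_2=1/2$ and $\delta\ge Cn$, then in every dimension the solution of (1) is unique up to sign, and it is an odd polynomial in $z$ alone.*

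**Proof.** Write $\|\cdot\|_{j,i}$ for the norm of $L^j(P_i)$. Put $k=\lfloor(n-1)/2\rfloor$ and $r=2\sqrt n/a$, and take $C$ large enough that $3r\le1$. The odd polynomial

$$
G(s)=\int_0^s(1-t^2)^kdt\Big/\int_0^1(1-t^2)^kdt
$$

has degree at most $n$. Its denominator is at least $1/(k+1)$, so

$$
|G(1+s)-1|\le|s|^{k+1}(2+|s|)^k\le3^k\big(|s|^{k+1}+|s|^{2k+1}\big).
$$

A standard normal variable $Z$ has $\|Z^j\|_4\le(2\sqrt j)^j$. Thus $\|G(z/a)-1\|_{4,1}\le2\cdot3^kr^{k+1}\le(3r)^{n/2}$, and by symmetry $J(G(z/a))\le9(3r)^n$.

Every solution $f$ of (1) therefore satisfies $\|1-f^2\|_{2,i}\le\varepsilon$ for $i=1,2$, where $\varepsilon=5(3r)^{n/2}$. By (2) and Lemma 5, there are signs $s_i$ with

$$
\|f-s_i\|_{4,i}\le\varepsilon^{1/2}+2(6\sqrt n\,\varepsilon^2)^{1/4}\le3^{-n}/5,\qquad i=1,2. \tag{10}
$$

The last inequality holds for all $n$ once $C$ is large. As $Ef=0$, the two signs are opposite, and we normalize $s_1=1$, $s_2=-1$.

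Let $\mathcal C$ be the convex set of centred $f\in\mathcal P_n$ with $\|f-s_i\|_{4,i}\le3^{-n}/5$ for both $i$. On $\mathcal C$ we have $\|1-f^2\|_{2,i}\le\frac35\,3^{-n}$. Hypercontractivity (Nelson, 1973) gives $\|u\|_{4,i}^2\le3^n\|u\|_{2,i}^2$ for $u\in\mathcal P_n$. Hence

$$
\int(3f^2-1)u^2\,dP_i\ge2\|u\|_{2,i}^2-3\|1-f^2\|_{2,i}\|u\|_{4,i}^2\ge\tfrac15\|u\|_{2,i}^2 .
$$

The second derivative of $J$ in the direction $u$ is $4E(3f^2-1)u^2$, so $J$ is strictly convex on $\mathcal C$.

Let $g(z)$ be a solution of (1) for $d=1$, normalized in the same way. By (10) it belongs to $\mathcal C$. For any centred $u\in\mathcal P_n$, the function $E(u\mid z)$ is a centred polynomial in $z$ of degree at most $n$. The first-order condition for $g$ then gives

$$
E[g(1-g^2)u]=E[g(1-g^2)E(u\mid z)]=0 .
$$

So $g$ is stationary in dimension $d$ as well, and it is the unique minimizer on $\mathcal C$. Since $-g(-z)$ is also a minimizer in $\mathcal C$, the polynomial $g$ is odd. $\square$

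We do not know whether the exact conclusion of Theorem 4 holds in all degrees, or whether Theorem 3 holds for all $\delta>0$.
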